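# Primal–Dual Streaming for Constrained Diffusion Models: Matching the Oracle on an Infinite Horizon after a Finite Burn-In

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much it costs not to know the optimal multiplier when many samples are generated under $d$ average constraints. We assume access to an exact sampler for the Gibbs distribution at any multiplier. The constraints are bounded, the tight ones are nondegenerate with leverage at most $\kappa$, and the others have relative slack at least $\gamma$. We develop *primal–dual streaming* (PDS), which discards $\widetilde O(\kappa d/\epsilon^2+d/(\gamma^2\epsilon))$ samples and then outputs every sample it draws, while continuing to update the multiplier. We prove that the entire infinite output sequence is within total variation $\epsilon$ of an i.i.d. sequence from the optimal distribution. For $\kappa=2d$, every algorithm that discards an initial segment and outputs all later draws needs a burn-in of $\Omega(d^2/\epsilon^2)$. On the same class, freezing the multiplier requires a burn-in of $\Omega(n\sqrt d)$ for only $n$ outputs. We also bound the effect of an inexact sampler over finite horizons.

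## 1 Introduction

Many uses of generative models impose requirements on averages. A wireless policy must meet ergodic rates, and a calibrated image or protein model must reproduce prescribed statistics. Such requirements only have meaning across many samples, so the relevant output is a sequence.

In the Lagrangian dual domain, the entropy-regularized optimum $\mu^\star$ is a Gibbs distribution indexed by an unknown multiplier $\lambda^\star$. Hadou, Uslu and Ribeiro (2026) train one diffusion model for the whole Gibbs family and update the multiplier during inference. They compare this primal–dual inference (PDI) with an *oracle* that knows $\lambda^\star$, and bound the divergence of a single output up to a bias floor. In their experiments, an evolving multiplier outperforms a frozen one.

We ask whether a sampler that must learn the multiplier can match the oracle jointly on all of its outputs. The usual argument suggests that it cannot. After $k$ samples, the multiplier error typically costs order $d/k$ in Kullback–Leibler (KL) divergence, and these costs have an infinite sum.

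We show that the sum is misleading. Under a suitable Newton update, the multiplier error is nearly a centered Gaussian *given all previous outputs*. Its first-order effect on the next output then averages out, and what remains is summable. The multiplier need never equal $\lambda^\star$, yet no test applied to the outputs can reliably detect this.

Our contributions, for an exact sampler unless stated otherwise, are the following.

**(C1)** We introduce PDS. It updates the multiplier between reverse diffusion passes, using finished samples. It differs in this respect from PDI, which updates within a single pass.

**(C2)** For bounded constraints with bounded leverage and a slack gap, we prove that a finite burn-in makes the infinite output sequence $\epsilon$-close in total variation to the oracle's. No structure is assumed on the objective, which may be multimodal.

**(C3)** At leverage $\kappa=2d$, we prove that the burn-in is optimal up to logarithmic factors among algorithms that output all later draws. On this class, $n$ outputs cost $n+\widetilde O(d^2)$ calls at constant accuracy with PDS, and $\Omega(n\sqrt d)$ with a frozen multiplier.

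**(C4)** We extend the guarantee to inexact samplers. A relative error in the sampler's response to the multiplier accumulates only as $\sqrt{\log n}$ over $n$ outputs.

## 2 Related Work

**Constrained generation in the dual domain.** Dual training (Khalafi et al., 2024) and calibration by fine-tuning (Smith et al., 2025) end with a fixed sampler. Primal–dual Langevin Monte Carlo (Chamon et al., 2024), PDI and weighted particle steering (Howard and Nüsken, 2026) adapt at sampling time. Singh and Vishnoi (2014) compute the multiplier from a counting oracle. These works aim at the target distribution or its multiplier. Our guarantee concerns the joint law of infinitely many outputs, and we know of no earlier guarantee of this kind.

**Stochastic approximation and innovations.** Our update is a Robbins–Monro recursion with the gain of the online Newton step (Hazan et al., 2007). Lai and Robbins (1979) showed that the cumulative squared error of efficient scalar recursions grows logarithmically. In the Gaussian case with known variance, our cancellation is the classical independence of recursive residuals (Brown et al., 1975), whose Brownian analogue is studied by Jeulin and Yor (1990). Telescoping a quadratic form together with a log-determinant is familiar from recursive least squares (Lai and Wei, 1982). We use it to obtain an exact likelihood ratio for an arbitrary exponential family with unknown covariance.

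**Sampling without learning.** The closest question in spirit is sample amplification (Axelrod et al., 2020, 2022), where $n$ samples from a regular $d$-dimensional exponential family are turned into $n+\Theta(n/\sqrt d)$. There the samples already have the right law, whereas here none is drawn at the right parameter. Jiang et al. (2026) align attribute distributions by post-processing extra draws of a black-box generator. PDS rejects nothing after its burn-in.

## 3 Constrained Diffusion Models

Let $\nu$ be a probability measure on a measurable space, and let $f$ be a measurable map into $\mathbb R^d$. We consider
$$\min_\mu\ \mathrm{KL}(\mu\|\nu)\quad\text{subject to}\quad \mathbb E_\mu f\preceq 0 .$$
With objective $f_0$ and temperature $\beta$, the problem of Hadou et al. is the case $\nu\propto e^{-f_0/\beta}$, with multipliers divided by $\beta$. Define
$$\mu_\lambda(dx)=\frac{e^{-\lambda^\top f(x)}}{Z(\lambda)}\,\nu(dx),\qquad g(\lambda)=-\log Z(\lambda).$$
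If $\lambda^\star$ maximizes $g$ over $\lambda\succeq0$, the optimum is $\mu^\star=\mu_{\lambda^\star}$. Writing $\mathbb E_\star$ for expectation under $\mu^\star$, we have $\mathbb E_\star f\preceq0$ and $\lambda^{\star\top}\mathbb E_\star f=0$.

A *call* at $\lambda\in\mathbb R^d$ returns a fresh draw from $\mu_\lambda$. It models one reverse trajectory of an exact dual-conditioned diffusion model. The algorithm can evaluate $f$, and it learns about $\nu$ only through calls. We count calls, not arithmetic.

**Assumption 1 (Boundedness).** $|f_j|\le R$ for all $j$, and $\lambda^\star\in[0,B]^d$.

**Assumption 2 (Slack gap).** For some $\gamma\in(0,1]$, each constraint is either tight, meaning $\mathbb E_\star f_j=0$, or satisfies $\mathbb E_\star f_j\le-\gamma R$.

**Assumption 3 (Leverage).** On the set $A$ of tight constraints, $\Sigma=\mathrm{Cov}_\star(f_A)$ is nonsingular and $f_A^\top\Sigma^{-1}f_A\le\kappa$ almost everywhere, where $\kappa\ge1$.

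The algorithm knows $R,B,\gamma,\kappa$, but not $A$ or $\Sigma$. Taking expectations shows that $\kappa\ge|A|$. Every bounded instance with Slater's condition and a strongly concave dual satisfies the assumptions for some constants.

Throughout, $c$ and $C$ denote positive universal constants. For $\epsilon\in(0,1/2]$, put
$$L=\log\frac{d\kappa(2+RB)}{\gamma\epsilon},\qquad m=\Big\lceil\frac{\kappa d}{\epsilon^2}+\frac{\kappa L}{\epsilon}\Big\rceil .$$

### 3.1 Primal–Dual Streaming

The burn-in (Appendix A) returns an estimate $\widehat A$ of the tight set, a matrix $H_0$ and a multiplier $\lambda_0$. Multipliers outside $\widehat A$ stay at zero, and we drop these coordinates from $f$. Pass $t=0,1,\dots$ draws an ensemble of $b_t$ samples that share one multiplier, outputs all of them, and takes a dual step:
$$x_{t,1},\dots,x_{t,b_t}\overset{\text{i.i.d.}}{\sim}\mu_{\lambda_t},\tag{PDS-P}$$
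$$H_{t+1}=H_t+\sum_i f(x_{t,i})f(x_{t,i})^\top,\qquad \lambda_{t+1}=\lambda_t+H_{t+1}^{-1}\sum_i f(x_{t,i}).\tag{PDS-D}$$
The dual step is not projected. Set $n_0=m$ and $n_{t+1}=n_t+b_t$. Deterministic ensemble sizes $b_t\ge1$ are *admissible* if
$$d\sum_{t\ge0}(b_t/n_t)^2\le3\epsilon^2 .\tag{1}$$
The choice $b_t\equiv1$ is admissible, and (1) implies $b_t\le n_t$.

A Gaussian example shows why the gain matters. Let $\mu^\star=\mathcal N(0,1)$ and $f(x)=x$, so that a call with error $\theta=\lambda^\star-\lambda$ returns $\mathcal N(\theta,1)$. Suppose $\theta_k\sim\mathcal N(0,1/k)$ is independent of the earlier outputs. Then $\theta_{k+1}=\theta_k-x_k/(k+1)$ has law $\mathcal N(0,1/(k+1))$ and is uncorrelated with $x_k$. The outputs are therefore independent with laws $\mathcal N(0,1+1/k)$, and their divergences from $\mu^\star$ are $O(1/k^2)$. The analysis must recover this cancellation when the target is non-Gaussian, possibly discrete, and has unknown covariance.

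## 4 Convergence Analysis

The first result says that the burn-in leaves an error whose conditional law is nearly known.

**Theorem 1 (Dual Convergence).** *Under Assumptions 1–3, the burn-in makes*
$$m_0\le C\Big(\frac{\kappa d}{\epsilon^2}+\frac{\kappa dL^2}{\epsilon}+\frac{dL}{\gamma^2\epsilon}\Big)$$
*calls. The law of $(\widehat A,H_0,\lambda_0)$ is within total variation $C\epsilon$ of that of a triple with*
$$\widehat A=A,\qquad H_0\succeq m\Sigma/4,\qquad \lambda_0\mid H_0\sim\mathcal N(\lambda^\star_A,H_0^{-1}).$$

The proof is in Appendix B.2. Our main theorem shows that the dual step preserves this property on an infinite horizon, which keeps the error hidden.

**Theorem 2 (Primal Convergence).** *Under Assumptions 1–3 and for admissible ensemble sizes, the outputs $X_1,X_2,\dots$ of PDS satisfy*
$$\mathrm{TV}\Big(\mathrm{Law}(X_1,X_2,\dots),\ (\mu^\star)^{\otimes\mathbb N}\Big)\le C\epsilon .$$

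The proof is in Appendix B.3. Rescaling $\epsilon$ removes the constant. Any statement about i.i.d. draws from $\mu^\star$, including almost sure limits and tests with data-dependent stopping, thus holds for the stream up to probability $C\epsilon$. The law in the theorem averages over the burn-in. An observer who also sees the multipliers is not covered.

The outputs can be produced in few sequential passes. Take $b_t=\max\{1,\lfloor\epsilon n_t/\sqrt{dT}\rfloor\}$ for $t<T$, and $b_t=1$ afterwards. Then (1) holds and $n_T\ge m\exp(\epsilon\sqrt{T/d}/4)$. So $n\ge2$ outputs need only $O(d\epsilon^{-2}\log^2n)$ passes after the burn-in.

**Theorem 3 (Inexact Samplers).** *In the setting of Theorem 2, suppose a call at $\lambda$ instead returns a draw from $p_\lambda$, where for all $\lambda$*
$$\mathrm{KL}(\mu_\lambda\|p_\lambda)\le\delta_0^2+\delta_1^2\min\{1,\mathrm{KL}(\mu^\star\|\mu_\lambda)\}.$$
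*Then, for every $n\ge1$,*
$$\mathrm{TV}\big(\mathrm{Law}(X_1,\dots,X_n),(\mu^\star)^{\otimes n}\big)\le C\epsilon+\delta_0\sqrt{m_0+n}+C\delta_1\sqrt{d(L+\log n)} .$$

The proof is in Appendix B.4. Ordinary score and discretization errors enter through $\delta_0$, and an oracle using the same network also accumulates them.

One can also compare PDS directly with that oracle. Suppose that $p_{\widehat\lambda}$ is feasible and satisfies complementary slackness for some $\widehat\lambda\succeq0$. Choose $\nu$ so that $\mu_{\widehat\lambda}=p_{\widehat\lambda}$, which makes $\mu^\star=p_{\widehat\lambda}$. The hypothesis with $\delta_0=0$ then asks that the network respond to changes of the multiplier with relative error $\delta_1$.

**Theorem 4 (Lower Bounds).** *Consider the instances satisfying Assumptions 1–3 with $R=1$, $B=2$, $\gamma=1$ and $\kappa=2d$. Take any randomized algorithm that chooses multipliers adaptively, discards its first $m_0\ge1$ draws, and outputs every later draw.*

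*(a) On some instance, its first $m_0$ outputs are at total variation distance at least $c\min\{1,d/\sqrt{m_0}\}$ from i.i.d. draws of $\mu^\star$.*

*(b) Suppose it uses a single multiplier after the burn-in, and $n\ge\max\{2,Cm_0/\sqrt d\}$. Then on some instance its first $n$ outputs are at distance at least $1/4$.*

The proof is in Appendix B.5. On this class, the optimal burn-in is therefore $\Theta(d^2/\epsilon^2)$ as $\epsilon\to0$, and it is the same for an infinite sequence as for $m_0$ outputs. Part (b) separates inference-time dual updates from estimating the multiplier first and then freezing it.

## 5 Conclusions

With an exact sampler and Assumptions 1–3, not knowing the optimal multiplier costs a number of calls that is independent of how many samples are wanted. A Newton dual step achieves this by keeping its own error Gaussian given the outputs.

The results have limitations. PDS spends many reverse passes on its burn-in, and it needs bounds on the leverage and the slack gap. The lower bound on the burn-in is matched only when $\kappa$ is of order $d$. It does not cover algorithms that inspect scores or discard samples later in the run. We report no numerical experiments.

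## Appendix A. Proposed Algorithms

Fix $\rho=1/100$, $c_0=10^{-7}$, $J=\lceil\log_2m\rceil$ and a large universal constant $C_1$. The burn-in uses two subroutines.

**Search($\alpha$).** Let $N=\lceil C_1dL/(\alpha\epsilon)\rceil$, and let $w_1=1$ on the box in which each retained multiplier ranges over $[0,B]$. For $k=1,\dots,N$, call the sampler at the centroid $\lambda_k$ of $w_k$, receive $x_k$, and set
$$w_{k+1}(\lambda)=w_k(\lambda)\exp\Big(c_0\big[1-e^{-(\lambda-\lambda_k)^\top f(x_k)}\big]\Big).$$
Return a uniformly chosen $\lambda_k$. This is a center-of-gravity method with log-concave density updates, in the manner of Paes Leme et al. (2022). It serves only as a warm start.

**Newton($k$).** Make $2k$ calls at the current $\lambda$. Let $S$ be the average of $ff^\top$ over the first $k$ draws, and let $\bar f$ be the average of $f$ over the rest. Replace $\lambda$ by $\lambda+S^{-1}\bar f$. If $S$ is singular, use $S=I$.

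The burn-in has four steps.

1. *Screening.* Run Search($\gamma^2/32$) and make $\lceil C_1L/\gamma^2\rceil$ calls at the result. Let $\widehat A$ contain the constraints whose empirical mean exceeds $-\gamma R/2$, and retain only these. If $\widehat A$ is empty, use $\lambda=0$ from now on.
2. *Warm start.* Run Search($\rho^2/(4\kappa)$).
3. *Refinement.* For $j=1,\dots,J$, run Newton($k_j$) with $k_j=\lceil m2^{j-J}+\kappa dJ/\epsilon\rceil$.
4. *Dithering.* Run Newton($m$) and add a fresh $\xi\sim\mathcal N(0,S^{-1}/m)$ to obtain $\lambda_0$. Set $H_0=mS/2$.

Since $J\le CL$, the number of calls is as stated in Theorem 1.

## Appendix B. Analytical Proofs

In Theorems 1–3 we may assume that $\epsilon$ is below a small universal constant, since the bounds on total variation are otherwise trivial. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

### B.1 Local Estimates

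Suppose only the tight constraints are retained. By complementary slackness, the dropped multipliers are zero at the optimum. If $A$ is empty, then $\mu^\star=\nu$ and correct screening leaves nothing to prove. Otherwise, the Newton, dithering and streaming steps are equivariant under invertible linear maps of $f$, so we analyze them in coordinates where $\Sigma=I$. The dimension is at most $d$, and
$$\mathbb E_\star f=0,\qquad \mathbb E_\star ff^\top=I,\qquad |f|^2\le\kappa,\qquad \mathbb E_\star|f|^4\le\kappa d .$$
Bessel's inequality gives $|\mathbb E_\star[hf]|^2\le\mathbb E_\star h^2$ for scalar functions $h$.

Write $\theta=\lambda^\star-\lambda$, $u=\theta^\top f$ and $\psi(\theta)=\log\mathbb E_\star e^u$. Then
$$\frac{d\mu_\lambda}{d\mu^\star}=e^{u-\psi(\theta)},\qquad \psi(\theta)=g(\lambda^\star)-g(\lambda)=\mathrm{KL}(\mu^\star\|\mu_\lambda).$$
Let $a=\mathbb E_{\mu_\lambda}f$ and $M=\mathbb E_{\mu_\lambda}ff^\top$. The norm $q(\theta)=(\mathbb E_\star u^4)^{1/4}$ satisfies $|\theta|\le q(\theta)\le\kappa^{1/4}|\theta|$.

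**Lemma 1.** *If $\sqrt\kappa|\theta|\le\rho$, then:*

*(a) $e^{-2\rho}\le d\mu_\lambda/d\mu^\star\le e^{\rho}$, and hence $e^{-2\rho}I\preceq M\preceq e^\rho I$;*

*(b) $|\theta|^2/4\le\psi(\theta)\le|\theta|^2$;*

*(c) $|a|\le2|\theta|$ and $|M\theta-a|\le q(\theta)^2$;*

*(d) $\tfrac12\mathbb E_{\mu_\lambda}u^2-\psi(\theta)=\tfrac13\mathbb E_\star u^3+O(q(\theta)^4)$.*

*Proof.* We have $|u|\le\rho$ and $0\le\psi\le\rho$, which gives (a). Part (b) follows from $1+u+u^2/3\le e^u\le1+u+u^2$.

For (c), note that
$$a=e^{-\psi}\mathbb E_\star[(e^u-1)f],\qquad M\theta-a=e^{-\psi}\mathbb E_\star\big[(1+(u-1)e^u)f\big].$$
Apply Bessel's inequality with $|e^u-1|\le2|u|$ and $|1+(u-1)e^u|\le u^2$.

For (d), use $(\mathbb E_\star u^2)^2\le q^4$ and Taylor expansion to get
$$\psi=\tfrac12\mathbb E_\star u^2+\tfrac16\mathbb E_\star u^3+O(q^4),\qquad \mathbb E_{\mu_\lambda}u^2=\mathbb E_\star u^2+\mathbb E_\star u^3+O(q^4).\qquad\square$$

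### B.2 Dual Convergence: Proof of Theorem 1

Let $\Delta(\lambda)=g(\lambda^\star)-g(\lambda)$, which is nonnegative on the box.

**Lemma 2.** *If the retained coordinates contain the support of $\lambda^\star$, Search satisfies*
$$\sum_{k\le N}\mathbb E\min\{1,\Delta(\lambda_k)\}\le Cd\log(2+NdRB).$$

*Proof.* Each $w_k$ is log-concave. Under its normalization, $r_k(\lambda)=(\lambda-\lambda_k)^\top f(x_k)$ is a centered log-concave variable. Lemma 4 below gives $\int w_{k+1}\le\int w_k$.

Let $K$ be the box shrunk toward $\lambda^\star$ by the factor $s=1/(1+NdRB)$. Restricting $\int w_{N+1}$ to $K$ and applying Jensen's inequality gives
$$c_0\sum_k\operatorname{avg}_{\lambda\in K}\big(1-e^{-r_k(\lambda)}\big)\le d\log(1/s).$$
On $K$ we have $\Delta\le sdRB\le1/N$. So, given the past,
$$\mathbb E\,e^{-r_k(\lambda)}=\frac{Z(\lambda)}{Z(\lambda_k)}=e^{\Delta(\lambda)-\Delta(\lambda_k)}\le e^{-\Delta(\lambda_k)}+\frac2N .$$
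Take expectations and use $1-e^{-\Delta}\ge\frac12\min\{1,\Delta\}$. $\square$

For both values of $\alpha$ used in the burn-in, a large $C_1$ ensures that the returned point has $\mathbb E\min\{1,\Delta\}\le\alpha\epsilon$. In particular, $\Delta<\alpha$ with probability at least $1-\epsilon$. We say that the run *fails* if one of the high-probability events named in this subsection does not occur. Write $\mathcal E$ for the event that it has not failed so far.

**Screening.** For $\lambda\succeq0$,
$$\mathrm{KL}(\mu^\star\|\mu_\lambda)=\Delta(\lambda)+\lambda^\top\mathbb E_\star f\le\Delta(\lambda).$$
If $\Delta<\gamma^2/32$, Pinsker's inequality puts each $\mathbb E_{\mu_\lambda}f_j$ within $\gamma R/4$ of $\mathbb E_\star f_j$. By Hoeffding's inequality, all empirical means are within a further $\gamma R/5$ with probability at least $1-\epsilon$. In that case $\widehat A=A$.

**Warm start.** The convex function $\psi$ is nondecreasing along rays from $0$. By Lemma 1(b), $\Delta<\rho^2/(4\kappa)$ therefore implies $\sqrt\kappa|\theta|<\rho$. The same lemma gives
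$$\mathbb E[|\theta|^2;\mathcal E]\le\epsilon/\kappa .\tag{2}$$

**Refinement.** Consider Newton($k$) with $k\ge\kappa$, started from $\sqrt\kappa|\theta|\le\rho$. With $\bar\zeta=\bar f-a$, the new error is
$$\theta^+=v-S^{-1}\bar\zeta,\qquad v=S^{-1}\big[(S-M)\theta+(M\theta-a)\big].$$
Independence of the draws and Lemma 1(a) give
$$\mathbb E\|S-M\|_F^2\le\frac{C\kappa d}k,\qquad \mathbb E|(S-M)\theta|^2\le\frac{C\kappa|\theta|^2}k,\qquad \mathbb E|\bar\zeta|^2\le\frac{Cd}k.\tag{3}$$
The event $\mathcal G=\{\|S-M\|_F\le\rho,\ \sqrt\kappa|\bar\zeta|\le\rho/4\}$ thus has probability at least $1-C\kappa d/k$. When $\|S-M\|_F\le\rho$, we have $I/2\preceq S\preceq2I$ and
$$|v|\le2|(S-M)\theta|+2q(\theta)^2\le4\rho|\theta| .\tag{4}$$
Hence $\sqrt\kappa|\theta^+|\le\rho$ on $\mathcal G$.

We also need to control $q(\theta^+)$. Since $\kappa^{1/4}q(\theta)\le\rho$, (4) gives
$$q(v)\le2\rho\, q(\theta)+2\kappa^{1/4}|(S-M)\theta| .$$
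By (3), the last term has mean square at most $C\sqrt\kappa/k$. For fixed $y$, expanding the fourth moment and using $k\ge\kappa$ gives $\mathbb E(y^\top\bar\zeta)^4\le C|y|^4/k^2$. Take $y=S^{-1}f$, recall that $S$ and $\bar\zeta$ are independent, and average over $\mu^\star$. This yields $\mathbb E[q(S^{-1}\bar\zeta)^4;\mathcal G]\le C\kappa d/k^2$. Altogether,
$$\mathbb E[|\theta^+|^2;\mathcal G]\le\tfrac14|\theta|^2+\frac{Cd}k,\qquad \mathbb E[q(\theta^+)^2;\mathcal G]\le\tfrac14q(\theta)^2+\frac{C\sqrt{\kappa d}}k.\tag{5}$$

The $J$ rounds fail with total probability at most $C\epsilon$. Since $k_j\ge m2^{j-J}$ and $4^{-J}\le1/m$, iterating (5) shows that they end with
$$\mathbb E[|\theta|^2;\mathcal E]\le Cd/m,\qquad \mathbb E[q(\theta)^2;\mathcal E]\le C\sqrt{\kappa d}/m .\tag{6}$$

**Dithering.** Now $k=m$, and $\|S-M\|_F\le\rho$ with probability at least $1-C\epsilon^2$. On this event $H_0\succeq mI/4$. Condition on everything up to and including $S$. The error $\theta_0=\lambda^\star-\lambda_0$ satisfies
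$$-mS^{1/2}\theta_0=-mS^{1/2}v+\sum_{i=1}^m\zeta_i+G,\qquad \zeta_i=S^{-1/2}(f(x_i)-a),\quad G\sim\mathcal N(0,mI).$$
The desired law $\theta_0\sim\mathcal N(0,H_0^{-1})$ corresponds to the left side having law $\mathcal N(0,2mI)$.

The $\zeta_i$ are centered, with $|\zeta_i|^2\le8\kappa$ and covariance $V\preceq4I$. Moreover,
$$\|V-I\|_F\le2\|S-M\|_F+2|a|^2 .$$
Apply Lemma 5 below, and then Pinsker's inequality for two Gaussians. The conditional total variation from the desired law is at most
$$C\Big(\sqrt{\kappa d/m}+\sqrt m\,|v|+\|S-M\|_F+|a|^2\Big).$$
By (3), (4), (6) and Lemma 1(c), its expectation on $\mathcal E$ is at most $C\sqrt{\kappa d/m}\le C\epsilon$. Adding the failure probabilities proves the theorem. $\square$

### B.3 Primal Convergence: Proof of Theorem 2

By Theorem 1 and data processing, it suffices to fix $H_0\succeq mI/4$ and start from $\theta_0\sim\mathcal N(0,H_0^{-1})$. Write
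$$F_t=\sum_if(x_{t,i}),\qquad W_t=\sum_if(x_{t,i})f(x_{t,i})^\top,$$
so that $\theta_{t+1}=\theta_t-H_{t+1}^{-1}F_t$.

Let $P_t$ be the joint law of $\theta_t$ and the outputs before pass $t$. Let $Q_t$ be the law under which these outputs are i.i.d. from $\mu^\star$ and, given them, $\theta_t\sim\mathcal N(0,H_t^{-1})$. We show that $\mathrm{TV}(P_t,Q_t)\le C\epsilon$ for every $t$. This suffices, because total variation on a countable product space is the supremum over initial segments.

**Lemma 3 (Likelihood ratio).** *We have $\ell_t:=\log(dP_t/dQ_t)=\sum_{s<t}D_s$, where*
$$D_s=\tfrac12\theta_s^\top W_s\theta_s-b_s\psi(\theta_s)+\tfrac12F_s^\top H_{s+1}^{-1}F_s-\tfrac12\log\det(H_s^{-1}H_{s+1}).$$

*Proof.* Let $\varphi_H$ be the density of $\mathcal N(0,H^{-1})$. For fixed outputs, the map $\theta_0\mapsto\theta_t$ is a translation. Therefore
$$\frac{dP_t}{dQ_t}=\frac{\varphi_{H_0}(\theta_0)}{\varphi_{H_t}(\theta_t)}\prod_{s<t}e^{\theta_s^\top F_s-b_s\psi(\theta_s)} .$$
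Telescope the ratio of Gaussian densities, using
$$\theta_{s+1}^\top H_{s+1}\theta_{s+1}=\theta_s^\top(H_s+W_s)\theta_s-2\theta_s^\top F_s+F_s^\top H_{s+1}^{-1}F_s .$$
The terms $\theta_s^\top F_s$ cancel. $\square$

The linear terms that have just cancelled are the source of the divergent sum in the introduction. We now bound what remains.

**One-step bounds.** Drop the pass index and write $f_i=f(x_{t,i})$. Using $H_{t+1}^{-1}\preceq H_t^{-1}$, and $\log(1+z)\ge z-z^2/2$ for $z\ge0$, we get $D\le Y+\Omega$, where
$$Y=\sum_i\Big[\tfrac12(\theta^\top f_i)^2-\psi(\theta)\Big]+\tfrac12\sum_{i\ne j}f_i^\top H^{-1}f_j,\qquad \Omega=\tfrac14\|H^{-1/2}WH^{-1/2}\|_F^2 .$$
Let $\tau$ be the first $t\ge0$ at which one of the following fails:
$$\text{(i) }\ell_t\le1,\qquad\text{(ii) }H_t\succeq n_tI/8,\qquad\text{(iii) }\sqrt\kappa|\theta_t|\le\rho .$$

For i.i.d. vectors with mean $a$ and covariance $V$, and for symmetric $K$, the sum $\sum_{i\ne j\le b}f_i^\top Kf_j$ has mean $b(b-1)a^\top Ka$ and variance
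$$4b(b-1)^2a^\top KVKa+2b(b-1)\operatorname{tr}\big((KV)^2\big).\tag{7}$$
Also $\mathbb E\|W\|_F^2=b\,\mathbb E|f_1|^4+b(b-1)\|M\|_F^2$. Let $\mathbb E_t$ and $\mathrm{Var}_t$ condition on $\theta_0$ and the earlier outputs. On $\{t<\tau\}$, Lemma 1 gives
$$\begin{aligned}|\mathbb E_tY|&\le C\big(b|\mathbb E_\star u^3|+bq^4+b^2|\theta|^2/n\big),\\ \mathrm{Var}_tY&\le C\big(bq^4+b^3|\theta|^2/n^2+b^2d/n^2\big),\\ \mathbb E_t\Omega&\le C(b\kappa d+b^2d)/n^2 .\end{aligned}\tag{8}$$

**Gaussian moments.** Condition (i) says that $dP_t/dQ_t\le e$. Hence, for every $\Phi\ge0$,
$$\mathbb E\big[\Phi(\theta_t);\ \text{(i) and (ii) hold at }t\big]\le e\sup_{H\succeq n_tI/8}\ \mathbb E_{\theta\sim\mathcal N(0,H^{-1})}\Phi(\theta).\tag{9}$$
For such a Gaussian $\theta$, with $n=n_t$,
$$\mathbb E|\theta|^2\le\frac{8d}n,\qquad \mathbb E\,q(\theta)^4=3\mathbb E_\star(f^\top H^{-1}f)^2\le\frac{C\kappa d}{n^2},\qquad \mathbb E(\mathbb E_\star u^3)^2\le\frac{C\kappa d}{n^3}.\tag{10}$$
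To prove the last bound, let $f'$ be an independent copy of $f$ under $\mu^\star$. Put $z=f^\top H^{-1}f'$ and $h(f)=f^\top H^{-1}f$. Wick's formula gives
$$\mathbb E(\mathbb E_\star u^3)^2=6\,\mathbb Ez^3+9\,\big|H^{-1/2}\mathbb E_\star[h(f)f]\big|^2 .$$
Here $\mathbb E|z|^3\le(8\kappa/n)\operatorname{tr}H^{-2}$. By Bessel's inequality, the squared norm is at most $(8/n)\mathbb E_\star h(f)^2$. Both are $O(\kappa d/n^3)$.

**Summation.** Since $n_{t+1}\le2n_t$, we have $\sum_tb_t/n_t^p\le Cm^{1-p}$ for $p\in\{3/2,2\}$. Combining (1) and (8)–(10),
$$\sum_t\mathbb E\big[|\mathbb E_tY_t|+\Omega_t;\ t<\tau\big]\le C\sum_t\Big(\frac{b_t\sqrt{\kappa d}}{n_t^{3/2}}+\frac{b_t\kappa d+b_t^2d}{n_t^2}\Big)\le C\epsilon,$$
$$\sum_t\mathbb E[\mathrm{Var}_tY_t;\ t<\tau]\le C\sum_t\frac{b_t\kappa d+b_t^2d}{n_t^2}\le C\epsilon^2 .$$
By Doob's inequality, $\Gamma:=\sup_t\ell_{t\wedge\tau}\ge0$ satisfies $\mathbb E\Gamma\le C\epsilon$.

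**Probability of stopping.** By Markov's inequality, $\tau<\infty$ and (i) fails at $\tau$ with probability at most $C\epsilon$.

For (ii), consider the martingale $\Xi_t=\sum_{s<t\wedge\tau}(W_s-b_sM_s)$. Lemma 1(a) gives $H_\tau\succeq n_\tau I/4+\Xi_\tau$, so a failure of (ii) forces $\|\Xi_\tau\|_F>n_\tau/8$. Apply the Hájek–Rényi inequality for nonnegative submartingales (Chow, 1960) to $\|\Xi_t\|_F^2$:
$$\mathbb P\big(\exists t:\|\Xi_t\|_F>n_t/8\big)\le64\sum_s\frac{\mathbb E\|\Xi_{s+1}-\Xi_s\|_F^2}{n_{s+1}^2}\le C\sum_s\frac{b_s\kappa d}{n_{s+1}^2}\le C\epsilon^2 .$$

Finally, by (9) and the $\chi^2$ tail bound, the probability that only (iii) fails at $\tau$ is at most
$$e\sum_t2^{d/2}e^{-\rho^2n_t/(32\kappa)}\le C\kappa\,2^{d/2}e^{-cm/\kappa}\le C\kappa e^{-L}\le C\epsilon .$$
Here we used $m/\kappa\ge d/\epsilon^2+L/\epsilon$ and that $\epsilon$ is small.

Thus $\mathbb P(\tau<\infty)\le C\epsilon$. For every $t$,
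$$\mathrm{TV}(P_t,Q_t)=\mathbb E(1-e^{-\ell_t})_+\le\mathbb P(\tau<\infty)+\mathbb E\Gamma\le C\epsilon .\qquad\square$$

### B.4 Inexact Samplers: Proof of Theorem 3

We stop the run at the earliest of four times:

- a failure in Appendix B.2;
- a rejection after the dithering step, described below;
- the time $\tau$;
- the $n$-th output.

Let $\pi$ be the conditional density of $\theta_0$, under the exact sampler, given the history up to and including $S$. We reject with probability $1-\min\{1,\varphi_{H_0}(\theta_0)/\pi(\theta_0)\}$. Under the exact sampler, the surviving law of $(H_0,\theta_0)$ is then dominated by the Gaussian start of Appendix B.3, and one of the first three stops occurs with probability at most $C\epsilon$. These rules are functions of the transcript and auxiliary randomness, so we can apply the same rules to the inexact run.

Under the exact sampler, we bound the expected sum of $\min\{1,\mathrm{KL}(\mu^\star\|\mu_\lambda)\}$ over the calls made before stopping.

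- The two searches contribute $O(dL)$ by Lemma 2. The remaining screening calls contribute $O(L)$.
- Let $y_j$ be $k_j\,\mathbb E[|\theta|^2;\mathcal E]$ at the start of refinement round $j$. By (2), $y_1\le CdJ$. By (5) and $k_{j+1}\le2k_j$, we have $y_{j+1}\le y_j/2+Cd$. So Lemma 1(b) bounds the contribution of refinement by $O(dJ)$.
- Dithering contributes $O(d)$ by (6).
- By (9) and (10), streaming contributes at most $Cd\sum_{t:\,n_t<m+n}b_t/n_t\le Cd(1+\log n)$.

By the chain rule, the KL divergence from the stopped exact transcript to the stopped inexact one is at most
$$\delta_0^2(m_0+n)+C\delta_1^2d(L+\log n).$$
Pinsker's inequality, the probability of an early stop and Theorem 2 complete the proof. $\square$

### B.5 Lower Bounds: Proof of Theorem 4

In this subsection write $m$ for $m_0$. Let $f(x)=x$ on $\{0\}\cup\{\pm1\}^d$, and let
$$\mu^\star=\tfrac12\delta_{\{0\}}+\tfrac12\mathrm{Unif}\{\pm1\}^d,\qquad \lambda^\star=\mathbf 1+h\omega,\qquad \nu\propto e^{\lambda^{\star\top}x}\mu^\star .$$
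Here $h=1/(10\sqrt m)$ and $\omega$ is uniform on $\{\pm1\}^d$. All constraints are tight, $\Sigma=I/2$ and $\kappa=2d$. The target does not depend on $\omega$, so it suffices to bound the distance of the law averaged over $\omega$.

A call with error $\theta=\lambda^\star-\lambda$ is nonzero with probability
$$p=\frac{\prod_i\cosh\theta_i}{1+\prod_i\cosh\theta_i}\ge\frac12+c\min\{1,|\theta|^2\}.\tag{11}$$

We first apply Assouad's argument. Flipping one $\omega_i$ changes the law of a call by at most $2h^2$ in KL divergence, since $|x_i|\le1$. It thus changes a transcript of at most $2m$ calls by less than $0.15$ in total variation. For any multiplier computed from such a transcript, the sign of $\lambda_i-1$ therefore guesses $\omega_i$ wrongly with probability at least $0.42$. A wrong guess implies $|\theta_i|\ge h$. The fraction of wrong guesses lies in $[0,1]$, so
$$\mathbb P\big(|\theta_i|\ge h\text{ for at least }d/10\text{ coordinates}\big)\ge1/3 .\tag{12}$$

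**Part (a).** Assume the distance is at most $0.1$, since otherwise we are done. Let $K_k$ count the nonzero samples among the first $k$ outputs. Let $p_k$ be the value of (11) for output $k$. Let $\Phi$ rise linearly from $0$ to $1$ on $[m/2-5\sqrt m,\ m/2+5\sqrt m]$ and be constant on either side. Put $\Phi_k(s)=\mathbb E\Phi(s+\mathrm{Bin}(m-k,1/2))$. Telescoping gives
$$\mathbb E\Phi(K_m)-\mathbb E\Phi(\mathrm{Bin}(m,1/2))=\sum_{k=1}^m\mathbb E\Big[(p_k-\tfrac12)\big(\Phi_k(K_{k-1}+1)-\Phi_k(K_{k-1})\big)\Big].$$
Both factors are always nonnegative.

If $|K_{k-1}-(k-1)/2|\le2\sqrt m$, Chebyshev's inequality bounds the second factor below by $3/(40\sqrt m)$. This event has probability at least $1-1/16-0.1$, so it meets the event in (12) with probability at least $1/6$. On the intersection, $p_k-1/2\ge c\min\{1,d/m\}$. The sum is therefore at least $c\min\{\sqrt m,d/\sqrt m\}$. Since $0\le\Phi\le1$, this bounds the total variation from below.

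**Part (b).** Condition on $\omega$ and the frozen multiplier, and let $t_i=\tanh\theta_i$. The outputs are i.i.d. with mean $a=pt$ and covariance
$$V=p\operatorname{diag}(1-t_i^2)+p(1-p)tt^\top\preceq3I,$$
where we used $1-p\le1/(2+|\theta|^2/2)$. On the event in (12), $|a|^2\ge cd/m$.

By (7), the statistic $U=\sum_{i\ne j\le n}X_i^\top X_j$ has mean $n(n-1)|a|^2$ and variance at most $12n^3|a|^2+18n^2d$. If $n\ge\max\{2,Cm/\sqrt d\}$, Chebyshev's inequality gives $U>10n\sqrt d$ with conditional probability at least $0.9$ on that event. Under $(\mu^\star)^{\otimes n}$, the mean is zero and the variance is at most $n^2d/2$, so the probability is at most $1/200$. The distance is thus at least $0.3-0.005>1/4$. $\square$

### B.6 Additional Lemmas

**Lemma 4.** *If $r$ is a centered log-concave real random variable, then $\mathbb E\exp(c_0(1-e^{-r}))\le1$.*

*Proof.* Let $\sigma>0$ be the standard deviation of $r$, the case $\sigma=0$ being trivial. The density of $r$ is at most $1/\sigma$, and $\mathbb P(r\le0)\ge1/e$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). Put $y=\max\{1-e^{-r},-128\}$. Since $e^{c_0y}\le1+c_0y+c_0^2y^2$, it suffices to show $\mathbb Ey\le-c_0\mathbb Ey^2$.

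If $\sigma\ge20$, then $\mathbb P(y\le-7)\ge1/e-(\log8)/20\ge1/4$. As $y\le1$, this gives $\mathbb Ey\le-1$, while $\mathbb Ey^2\le128^2$.

If $\sigma<20$, let $h(r)=(e^{-r}-1+r)\mathbf 1_{r\ge0}$, which is convex and nondecreasing. Then
$$y\le r-h(r)+(-r-128)_+\le r-h(r)+r^2/512 .$$
The density bound gives $\mathbb Er_+=\frac12\mathbb E|r|\ge\sigma/8$. Jensen's inequality then gives $\mathbb Eh(r)\ge h(\sigma/8)\ge\sigma^2/256$. Hence $\mathbb Ey\le-\sigma^2/512$, while $\mathbb Ey^2\le129^2\sigma^2$. Both cases give the claim for $c_0=10^{-7}$. $\square$

**Lemma 5.** *Let $\zeta_1,\dots,\zeta_m$ be i.i.d. centered vectors in dimension at most $d$, with $|\zeta_i|^2\le8\kappa$ and covariance $V\preceq4I$. Let $G\sim\mathcal N(0,mI)$ be independent of them, and suppose $m\ge C\kappa d$. Then*
$$\mathrm{TV}\Big(\mathrm{Law}\big(G+\textstyle\sum_i\zeta_i\big),\ \mathcal N(0,m(I+V))\Big)\le C\sqrt{\kappa d/m}.$$

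*Proof.* Following Lindeberg, replace the $\zeta_i$ one at a time by independent copies of $y\sim\mathcal N(0,V)$. By data processing, each replacement costs at most the total variation between $G+\zeta$ and $G+y$.

The densities of $G+z$ and $G+z'$ relative to $G$ have inner product $e^{z^\top z'/m}$ in $L^2(\mathrm{Law}(G))$. The first two moments of $\zeta$ and $y$ agree. So the squared $L^2$ distance between the relative densities of $G+\zeta$ and $G+y$ equals
$$\sum_{r\ge3}\frac{\|\mathbb E\zeta^{\otimes r}-\mathbb Ey^{\otimes r}\|_F^2}{r!\,m^r}\le2\sum_{r\ge3}\frac{\mathbb E(\zeta^\top\zeta')^r+\mathbb E(y^\top y')^r}{r!\,m^r},$$
where primes denote independent copies.

We have $\mathbb E|\zeta^\top\zeta'|^r\le(8\kappa)^{r-2}\|V\|_F^2$ and $\|V\|_F^2\le16d$. The Gaussian moments vanish for odd $r$. For even $r$, they are at most $(r\|V\|_F)^r$ by hypercontractivity for quadratic polynomials. The sum is therefore at most $C(\kappa d/m^3+d^2/m^4)\le C\kappa d/m^3$. Each of the $m$ replacements costs at most $C\sqrt{\kappa d}\,m^{-3/2}$, which proves the claim. $\square$
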